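# Incremental SVD in Random Order: How Much Extra Rank Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental singular value decomposition (iSVD) summarizes a data stream by truncating to a fixed rank after every row. In experiments it often beats Frequent Directions, whose sketch size $k/\varepsilon$ is optimal in the worst case. The known failures of iSVD use an adversarial row order or store no extra rank, so one may hope that it matches Frequent Directions on shuffled data. We show that this is false, and we determine the correct rate. On randomly ordered matrices of coherence $\mu$, the rank that iSVD needs for a $(1+\varepsilon)$-optimal rank-$k$ approximation is $(k/\varepsilon)\min\{\mu,1/\varepsilon\}$, up to logarithmic factors. Thus iSVD matches Frequent Directions on incoherent data, but needs about $k/\varepsilon^2$ directions in general. We also determine its worst-case covariance error up to logarithmic factors. The lower bounds come from an explicit matrix whose leading directions are partly discarded under most orders.

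## 1 Introduction

Principal component analysis (PCA) is a basic tool for learning low-dimensional representations. Given $A\in\mathbb R^{n\times d}$, it seeks an orthogonal projector attaining
$$
T_k=\min_{\operatorname{rank}(P)=k}\|A-AP\|_F^2 .
$$
When all rows are available, the solution is read off from $A^\top A$. In many applications the rows $x_1,\dots,x_n$ arrive one at a time, and this $d\times d$ matrix is too large to store.

A widely used remedy is the incremental SVD (Levy and Lindenbaum, 2000; Brand, 2002), also called incremental PCA (Arora et al., 2012). It fixes a stored rank $K\ge k$ and iterates
$$
C_0=0,\qquad C_t=\Pi_K\big(C_{t-1}+x_tx_t^\top\big), \tag{1}
$$
where $\Pi_K$ keeps the $K$ largest eigenvalues. It returns the projector $\widehat P_k$ onto $k$ leading eigenvectors of $C_n$. The update has no step size, but its accuracy is hard to assess for three reasons:

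1. **Irreversible truncation.** Discarded mass is never restored, and small losses can accumulate in one direction.
2. **Data-dependent rotation.** The retained subspace moves with every row, so the losses do not commute.
3. **Uneven rows.** A few rows may carry much of the matrix, so even a random prefix can be unrepresentative.

Existing results leave this accuracy open. Frequent Directions (FD) replaces truncation by shrinkage (Liberty, 2013). With $K$ rows and in every order, it has relative excess error at most $k/(K-k)$ and covariance error at most $T_k/(K-k)$ (Ghashami et al., 2016). Desai et al. (2016) found that iSVD usually outperforms FD, although it fails on adversarial streams. Arora et al. (2013) gave an i.i.d. example on which iSVD fails, but with $K=k=1$. Eftekhari et al. (2020) analyzed a block version on Gaussian data, with an approximation factor that grows polynomially in the number of blocks. We therefore ask:

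> *If the rows arrive in random order, does iSVD achieve the accuracy of Frequent Directions with a comparable stored rank? If not, how much rank does it need?*

The answer to the first question is no. Informally, over matrices of coherence at most $\mu$, we prove that the worst-case error in random order is
$$
\frac{\|A-A\widehat P_k\|_F^2}{T_k}-1\;=\;\widetilde\Theta\Big(\min\Big\{\underbrace{\frac{\mu k}{K}}_{\text{incoherent rows}},\ \underbrace{\sqrt{\frac kK}}_{\text{arbitrary rows}}\Big\}\Big). \tag{2}
$$
The lower bound in (2) separates iSVD from FD by a polynomial factor. The upper bound shows that coherence accounts for this separation, up to logarithms. For the covariance error $\|A^\top A-C_n\|$, the worst-case rate is $\widetilde\Theta\big((k+\sqrt K)\,T_k/K\big)$, which exceeds the FD guarantee by a factor of about $k+\sqrt K$.

### 1.1 Related Work

Chahlaoui et al. (2003) bounded the error of recursive truncation in terms of the discarded singular values, and Cardot and Degras (2018) compared it empirically with other online methods. The rates of Balsubramani et al. (2013) and Jain et al. (2016) concern Oja-type updates with a step size and do not apply to (1). Woodruff (2014) showed that the space used by FD is essentially optimal in adversarial order. Kacham and Woodruff (2024) identified heavy rows as an obstacle to computing a top eigenvector in random order.

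Our upper bound uses three existing ideas. Tracking a resolvent under rank-one updates follows Batson et al. (2012). The reweighting lemma is due to Cohen et al. (2015), and we use it with the ridge leverage scores of Alaoui and Mahoney (2015). The concentration argument is that of Tropp (2011, 2012), combined with the sampling comparison of Hoeffding (1963) and Gross and Nesme (2010).

### 1.2 Notation

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, its spectral norm is $\|M\|$, and its pseudoinverse is $M^+$. The Ky Fan norm $\|M\|_{(j)}$ is the sum of the $j$ largest singular values. It is monotone on positive semidefinite matrices, and $\|QMQ\|_{(j)}\le\|M\|_{(j)}$ when $\|Q\|\le1$. For a failure probability $\delta\in(0,1)$, we set
$$
L=\log(60n^2/\delta),\qquad \xi=1/L .
$$
Then $\xi\le1/4$ and $\sum_{t\le n}1/t\le L/2$.

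## 2 Why Shuffling Helps, and Why It Is Not Enough

This section fixes the model and explains the two regimes in (2). Sections 2.2 and 2.3 are informal, and the proofs do not rely on them.

### 2.1 Problem Setup

The matrix $A$ has rows $a_1,\dots,a_n$, and $x_t=a_{\pi(t)}$ for a uniformly random permutation $\pi$. Ties between eigenvalues may be broken by any rule that does not look at future rows. Define
$$
S_t=\sum_{s\le t}x_sx_s^\top,\qquad \bar C_t=C_{t-1}+x_tx_t^\top,\qquad \Delta_t=\bar C_t-C_t,\qquad D_t=\sum_{s\le t}\Delta_s=S_t-C_t .
$$
Since $\bar C_t\preceq S_t$, we have
$$
C_t\succeq0,\quad \Delta_t\succeq0,\quad C_t\Delta_t=0,\quad \|\Delta_t\|\le\lambda_{K+1}(S_t),\quad D_t=0\ \text{ for } t\le K. \tag{3}
$$

Let $P_k$ project onto $k$ leading eigenvectors of $S_n=A^\top A$. Then $\operatorname{tr}(\widehat P_kS_n)\ge\operatorname{tr}(\widehat P_kC_n)\ge\operatorname{tr}(P_kC_n)$, and hence
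$$
\|A-A\widehat P_k\|_F^2\le T_k+\|D_n\|_{(k)}. \tag{4}
$$
We assume $T_k>0$, because otherwise nothing is discarded. Note that $T_0=\|A\|_F^2$.

**Definition 1 (Coherence).** Let $h_i=a_i^\top(P_kS_nP_k)^+a_i$ be the rank-$k$ leverage scores. The coherence of $A$ is
$$
\mu_k(A)=n\max_i\,\max\Big\{\frac{h_i}{k},\ \frac{\|(I-P_k)a_i\|^2}{T_k}\Big\},
$$
where the first entry is omitted if $k=0$.

Each ratio sums to one over $i$, so $1\le\mu_k(A)\le n$. Coherence is small when no row holds an outsized share of the signal or of the residual.

### 2.2 What a Random Order Provides

A small new row loses roughly its component in the null space of $C_t$. Every $v$ in that null space satisfies $v^\top S_tv=v^\top D_tv$. If future rows resemble past rows, the expected loss in the next step is therefore at most about $\|D_t\|/t$ in every direction. The relative error $\|D_t\|/t$ then stops growing, and it starts small because the first $K$ rows are stored exactly.

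### 2.3 Where Coherent Rows Break the Argument

Consider a group of $q$ rows $u_i+\alpha z$, where $u_1,\dots,u_q$ form a centered simplex orthogonal to $z$ and $\alpha$ is small. Any $q-1$ of these rows are well conditioned, so iSVD stores them. The last row cancels the simplex and exposes a small eigenvalue, which is discarded together with some mass along $z$.

Now let $N$ groups share the same $z$, and take $q$ of order $\log N$. In a random order, typically no group is complete during the first half of the stream. By then the sketch is full, so the groups expose their small eigenvalues one at a time and lose them one at a time. This can happen even when $z$ is the leading eigenvector of $A^\top A$.

## 3 Matching Error Bounds

We first make the two mechanisms precise. We then combine them for the projection error and the covariance error.

### 3.1 A Hard Family of Matrices

Let $m\ge1$, $N$ and $q\ge2$ be integers satisfying
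$$
52q^2\le N\le 2^q/40,\qquad m(Nq+1)\le K, \tag{5}
$$
and put
$$
\alpha^2=\frac{2}{Nq},\qquad \theta=\frac{13q}{N}\le\frac1{4q},\qquad \eta=\frac1{150q^2}.
$$
The matrix $A(m,N,q,K)$ consists of the following parts, placed in mutually orthogonal subspaces.

1. **Blocks.** There are $m$ blocks. Each occupies an orthogonal sum $\operatorname{span}(z)\oplus U_1\oplus\cdots\oplus U_N$, with $\|z\|=1$ and $\dim U_g=q-1$. The space $U_g$ contains vectors $u_{g,1},\dots,u_{g,q}$ with Gram matrix $I-\mathbf 1\mathbf 1^\top/q$. Group $g$ consists of the $q$ rows $u_{g,i}+\alpha z$.
2. **Decoys.** There are $m$ orthogonal rows of squared norm $2-\eta$.
3. **Fillers.** There are $4K$ orthogonal rows of squared norm $\theta$.

The matrix has $n\le5K$ rows. We have $\sum_iu_{g,i}=0$, and $\sum_iu_{g,i}u_{g,i}^\top$ is the projector onto $U_g$. The spectrum of $A^\top A$ is therefore as follows.

| Eigenvalue | $2$ | $2-\eta$ | $1$ | $\theta$ |
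|---|---|---|---|---|
| Multiplicity | $m$ | $m$ | $mN(q-1)$ | $4K$ |
| Directions | axes $z$ | decoys | spaces $U_g$ | fillers |

Call a block *late* if none of its groups has fully arrived before the $K$-th filler. Our first lemma is deterministic.

**Lemma 2 (Loss along a leading direction).** *Fix an order and a late block with axis $z$. There is a set of steps whose discarded matrices are supported on this block and whose sum $G$ satisfies*
$$
\|G\|\le\frac14,\qquad z^\top Gz\ge\frac1{72q^2}.
$$

This loss pushes the block below the decoys, which then take its place in the output.

**Lemma 3.** *Under (5), iSVD on $A(m,N,q,K)$ in random order satisfies, with probability at least $0.9$,*
$$
\|D_n\|\ge\frac1{72q^2}\qquad\text{and}\qquad \|A-A\widehat P_m\|_F^2-T_m\ge\frac{m}{300q^2}.
$$

### 3.2 Controlling the Discarded Mass

We now turn to an arbitrary matrix. The first step bounds each individual truncation.

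**Lemma 4.** *Suppose $K\ge\max\{2k,4L\}$. With probability at least $1-ne^{-L}$, for all $t\le n$,*
$$
\|\Delta_t\|\le\theta_t:=\frac{8T_k\,t}{nK}.
$$

The matrix $\Delta_t$ depends on $x_t$ in a complicated way, so we replace it by a smoother quantity. Let $\rho_t=2L\theta_t$ and
$$
Q_t=\rho_t(C_t+\rho_tI)^{-1},\qquad H_{t+1}=\frac{Q_tx_{t+1}x_{t+1}^\top Q_t}{1+x_{t+1}^\top Q_tx_{t+1}/\rho_t}.
$$
The matrix $Q_t$ is a softened projector onto the null space of $C_t$, and it is determined before $x_{t+1}$ arrives. Since $Q_t^2\preceq Q_t\preceq I$ and $Q_tC_tQ_t\preceq\rho_tI$,
$$
H_{t+1}\preceq Q_tx_{t+1}x_{t+1}^\top Q_t,\qquad \operatorname{tr}H_{t+1}\le\rho_t,\qquad \|Q_tS_tQ_t\|_{(j)}\le\|D_t\|_{(j)}+j\rho_t. \tag{6}
$$

**Lemma 5 (Discard inequality).** *On the event of Lemma 4, for all $K\le t\le n$,*
$$
(1-\xi)D_t\preceq\rho_tI+\sum_{s=K}^{t-1}H_{s+1}.
$$

For rows that are well represented by the past, we use the first inequality in (6). Every other row costs at most $\rho_t$, however large it is. This gives the following bound.

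**Proposition 6.** *Let $k\ge0$, $j\ge1$, $\tau>0$ and $K\ge\max\{2k,4L\}$. Write $d_\tau=k+T_k/\tau$. With probability at least $1-\delta/2$,*
$$
\|D_n\|_{(j)}\lesssim j\tau+\frac{jL^4T_k}{K}+\frac{L^5d_\tau T_k}{K}.
$$
*If $K\ge L^3\mu_k(A)\,d_\tau$, the last term can be omitted.*

### 3.3 Projection Error

We can now state the precise form of (2). Throughout, $R_0$ is a sufficiently large absolute constant.

**Theorem 7.** *Let $k\ge1$.*

*(a) For every $K\ge R_0k$ and every $\mu\in[40,\infty]$, there is a matrix with at most $5K$ rows and $\mu_k(A)\le\mu$ such that, with probability at least $0.9$,*
$$
\frac{\|A-A\widehat P_k\|_F^2}{T_k}-1\gtrsim\frac1{\log^3(K/k)}\min\Big\{\frac{\mu k}{K},\sqrt{\frac kK}\Big\}.
$$

*(b) For every matrix and every $K\ge kL^5$, with probability at least $1-\delta$,*
$$
\frac{\|A-A\widehat P_k\|_F^2}{T_k}-1\lesssim\min\Big\{\frac{\mu_k(A)\,kL^4}{K},\sqrt{\frac{kL^5}{K}}\Big\}.
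$$

Let $K^*=(k/\varepsilon)\min\{\mu,1/\varepsilon\}$ with $\varepsilon\le1/2$. By part (b), a stored rank of order $K^*L^5$ gives excess error $\varepsilon$. By part (a), every $K$ between $R_0k$ and a small multiple of $K^*/\log^6(1/\varepsilon)$ fails on some matrix. For bounded coherence, iSVD thus attains the sketch size of FD up to logarithms. Without a coherence bound, its dependence on $1/\varepsilon$ is quadratic.

### 3.4 Covariance Error

The same tools determine how well $C_n$ approximates $A^\top A$.

**Theorem 8.** *Let $0\le k\le K/2$.*

*(a) For every $K\ge R_0$, there is a matrix with at most $5K$ rows such that, with probability at least $0.9$,*
$$
\|A^\top A-C_n\|\gtrsim\frac{k+\sqrt K}{K\log^4K}\,T_k .
$$

*(b) For every matrix and every $K\ge4L$, with probability at least $1-\delta$,*
$$
\|A^\top A-C_n\|\lesssim L^5\,\frac{k+\sqrt K}{K}\,T_k .
$$
*If $K\ge2L^3\mu_k(A)\,k$, then also $\|A^\top A-C_n\|\lesssim L^4\mu_k(A)\,T_k/K$ on this event.*

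For $k=0$, the worst-case error of iSVD is about $\|A\|_F^2/\sqrt K$, whereas FD guarantees $\|A\|_F^2/K$. If all rows have comparable norms, iSVD recovers the latter rate up to logarithms.

## 4 Mini-Batch Updates

Many implementations truncate only after every $b$ rows and at the end of the stream. For any fixed $b$, this does not close the gap to FD.

**Corollary 9.** *For every $b\ge1$, Theorems 7(b) and 8(b) hold for mini-batch iSVD. Theorem 7(a) with $\mu=\infty$ and Theorem 8(a) hold as well, with probability at least $0.8$ and without the bound on the number of rows.*

## 5 Conclusions

We have determined the worst-case projection and covariance errors of iSVD in random order, up to logarithmic factors. Shuffling makes iSVD competitive with Frequent Directions on incoherent data, but a polynomial gap remains in general. The logarithmic factors in our upper and lower bounds do not match, and we have not optimized the constants. In particular, we do not know whether the term $\sqrt{k/K}$ must carry a factor that grows with $n$.

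# Appendix

Appendix A analyzes the hard family, Appendix B bounds the discarded mass, and Appendix C derives the theorems and the corollary.

## A Proofs for Section 3.1

We use two facts about iSVD on $A(m,N,q,K)$. Both hold for every order and every way of breaking ties.

**(F1)** *Every discarded eigenvalue is at most $\theta$.* Only $m(N(q-1)+2)\le K$ eigenvalues of $A^\top A$ exceed $\theta$, so this follows from (3).

**(F2)** *Once $K$ fillers have arrived, $\lambda_K(C_t)\ge\theta$.* Count the eigenvalues that are at least $\theta$, capping the count at $K$. Neither adding a row nor truncating reduces this count. Each filler is orthogonal to all earlier rows, so it raises the count by one until the cap is reached.

### A.1 Proof of Lemma 2

Let $\mathcal B$ be the subspace of the block. A prime denotes compression to $\mathcal B$. Let $W_t$ be the span of those $u_{g,i}$ whose rows have arrived by time $t$, and put
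$$
r_t=\dim W_t,\qquad V_t=W_t\oplus\operatorname{span}(z).
$$
The ranges of $S_t'$, $\bar C_t'$ and $C_t'$ lie in $V_t$. For $v\in\mathcal B$, write $v^{(g)}$ for its component in $U_g$.

Call time $t$ *regular* if the following hold for every $s\le t$.

- (i) The space $\mathcal B$ is invariant under $C_s$, and $\operatorname{rank}C_s'\le r_s$.
- (ii) There is a unit vector $v_s\in V_s$ with $C_sv_s=0$. Either $\Delta_s$ vanishes on $\mathcal B$, or $\Delta_s=\nu_sv_sv_s^\top$ with $0<\nu_s<\theta$. In the first case we set $\nu_s=0$.

Time $0$ is regular, with $v_0=z$ and $\Delta_0=0$. At a regular time, $D_t'=\sum_{s\le t}\nu_sv_sv_s^\top$.

**Step 1: geometry of one group.** Suppose $i$ rows of group $g$ have arrived. Let $\Gamma_g=\sum uu^\top$ and $\sigma_g=\sum u$, both summed over the corresponding simplex vectors.

If $0<i<q$, these vectors have Gram matrix $I_i-\mathbf 1\mathbf 1^\top/q\succeq I_i/q$, so they are linearly independent. Moreover,
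$$
\Gamma_g\sigma_g=(1-i/q)\sigma_g,\qquad \|\sigma_g\|^2=i(1-i/q).
$$
If $i=q$, then $\Gamma_g$ is the projector onto $U_g$ and $\sigma_g=0$. In all cases,
$$
\|\Gamma_g^+\|\le q,\qquad \|\Gamma_g^+\sigma_g\|\le q,\qquad w^\top S_tw\ge\|w\|^2/q\quad\text{for all }w\in W_t. \tag{7}
$$

**Step 2: shape of the null vectors.** Suppose $t$ is regular and $\operatorname{tr}D_t'\le1/(2q)$. We claim that for all $s\le t$ and all $g$,
$$
\|v_s^{(g)}\|\le2q\alpha,\qquad \langle v_s,z\rangle^2\ge\frac1{18q}. \tag{8}
$$
Since $C_sv_s=0$, we have $S_s'v_s=D_s'v_s$. With $\Gamma_g$ and $\sigma_g$ evaluated at time $s$, the component of this equation in $U_g$ is
$$
\Gamma_gv_s^{(g)}+\alpha\langle v_s,z\rangle\sigma_g=(D_s'v_s)^{(g)}.
$$
The vector $v_s^{(g)}$ lies in the range of $\Gamma_g$, so (7) gives
$$
\|v_s^{(g)}\|\le q\alpha|\langle v_s,z\rangle|+q\|(D_s'v_s)^{(g)}\|. \tag{9}
$$

Let $\omega=\max_{s\le t}\|v_s^{(g)}\|$. The expansion of $D_s'$ shows that $\|(D_s'v_s)^{(g)}\|\le\omega\operatorname{tr}D_s'\le\omega/(2q)$. Hence $\omega\le q\alpha+\omega/2$, which proves the first claim.

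Next take the Euclidean norm of (9) over $g$, and use $\sqrt Nq\alpha=\sqrt{2q}$ and $q\|D_s'\|\le1/2$. This yields
$$
1\le|\langle v_s,z\rangle|+\Big(\sum_g\|v_s^{(g)}\|^2\Big)^{1/2}\le(1+\sqrt{2q})\,|\langle v_s,z\rangle|+\frac12 .
$$
The second claim follows because $(1+\sqrt{2q})^2\le9q/2$ for $q\ge2$.

**Step 3: regularity persists.** Suppose $t-1$ is regular and $\operatorname{tr}D_{t-1}'\le1/(4q)$. We show that $t$ is regular. The row $x_t$ lies in $\mathcal B$ or is orthogonal to it, so $\mathcal B$ is invariant under $\bar C_t$. There are two cases.

*Case 1: $\operatorname{rank}\bar C_t'\le r_t$.* By (7), the quadratic form of $\bar C_t'=S_t'-D_{t-1}'$ is at least $3/(4q)>\theta$ on unit vectors of $W_t$. Thus $\bar C_t'$ has $r_t$ eigenvalues above $\theta$, and its other eigenvalues are zero. Every eigenvector of $\bar C_t$ with eigenvalue in $(0,\theta]$ is therefore orthogonal to $\mathcal B$. By (F1), $\Delta_t$ vanishes on $\mathcal B$. A null vector $v_t$ exists because $\dim V_t=r_t+1$.

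*Case 2: $\operatorname{rank}\bar C_t'=r_t+1$.* A row outside the block leaves both the rank and $r_t$ unchanged. A row of the block that does not complete a group gives $r_t=r_{t-1}+1$. Both situations fall under Case 1, so $x_t$ completes a group and $V_t=V_{t-1}$.

Let $\nu_t>0$ be the smallest eigenvalue of $\bar C_t$ on $V_t$, with unit eigenvector $v_t$. By (8) at time $t-1$,
$$
\nu_t\le v_{t-1}^\top\bar C_tv_{t-1}=\langle x_t,v_{t-1}\rangle^2\le(2q\alpha+\alpha)^2\le\frac{25q}{2N}<\theta .
$$
The block is late, so (F2) shows that $\bar C_t$ has $K$ eigenvalues that are at least $\theta$. Its rank is at most $K+1$. Hence $\Delta_t=\nu_tv_tv_t^\top$, and both (i) and (ii) hold.

In either case, $\operatorname{tr}D_t'\le1/(4q)+\theta\le1/(2q)$.

**Step 4: conclusion.** Suppose $\operatorname{tr}D_t'\le1/(4q)$ for all $t\le n$. Then time $n$ is regular, and
$$
1\le v_n^\top S_nv_n=v_n^\top D_n'v_n\le\frac1{4q},
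$$
which is impossible. So there is a first time $t$ with $\operatorname{tr}D_t'>1/(4q)$. By Step 3, this time is regular and $\operatorname{tr}D_t'\le1/(2q)\le1/4$. Take $G=\sum_{s\le t}\nu_sv_sv_s^\top$. By (8),
$$
z^\top Gz\ge\frac{\operatorname{tr}G}{18q}\ge\frac1{72q^2}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 3

Generate the order from independent uniform arrival times in $[0,1]$. By Hoeffding's inequality, fewer than $K$ fillers arrive by time $1/2$ with probability at most $e^{-K/2}\le1/20$. A given block has a complete group by time $1/2$ with probability at most $N2^{-q}\le1/40$. By Markov's inequality, more than half of the blocks do so with probability at most $1/20$.

Thus, with probability at least $0.9$, the number $m^*$ of late blocks is at least $m/2$. The first claim now follows from Lemma 2.

For the second claim, consider a late block with its matrix $G$, and a unit vector $y$ in that block. Write $z=y\cos\varphi+y^\perp\sin\varphi$, with $y^\perp$ a unit vector orthogonal to $y$. Then $y^\top S_ny=2-\sin^2\varphi$, and
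$$
z^\top Gz\le2y^\top Gy+2\|G\|\sin^2\varphi\le2\big(y^\top Gy+\sin^2\varphi\big).
$$
Consequently,
$$
y^\top(S_n-G)y\le2-\frac1{144q^2}<2-\eta. \tag{10}
$$

Different blocks use different steps, so $C_n\preceq S_n-\sum_{\text{late}}G$. The right side is block diagonal. By (10), it has at most $m-m^*$ eigenvalues that are at least $2-\eta$ on the orthogonal complement of the decoys. By (F1), every discarded vector is orthogonal to the decoys. So the decoys are eigenvectors of $C_n$ with eigenvalue $2-\eta$, and $C_n$ has at most $m-m^*$ further eigenvalues that are at least $2-\eta$.

The range of $\widehat P_m$ therefore lies in the sum of the decoy space and a space of dimension at most $m-m^*$. It must meet the decoy space in dimension at least $m^*$. Hence $\operatorname{tr}(\widehat P_mS_n)\le2m-m^*\eta$, whereas $\operatorname{tr}(P_mS_n)=2m$. The difference is at least $m\eta/2=m/(300q^2)$. $\blacksquare$

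## B Proofs for Section 3.2

We restrict all matrices to the row space of $A$, so their order is at most $n$. We may assume $n>K$, since otherwise $D_n=0$. We write $\mathbb E_t$ for expectation given the history through step $t$. Lemmas 10 and 11 are proved in Section B.4.

### B.1 Proof of Lemma 4

Let $y_s=(I-P_k)x_s$ and $K'=K-k$. Fix $t$, and apply the scalar case of Lemma 10(b) with $\zeta=1$. With probability at least $1-e^{-L}$,
$$
\sum_{s\le t}\min\{\|y_s\|^2,\theta_t\}\le\frac{2T_kt}{n}+L\theta_t=\Big(\frac K4+L\Big)\theta_t\le K'\theta_t .
$$
Let $h$ be the number of $s\le t$ with $\|y_s\|^2>\theta_t$. Then $h\le K'$, and the sum $Y$ of the remaining matrices $y_sy_s^\top$ has trace at most $(K'-h)\theta_t$. By interlacing,
$$
\lambda_{K+1}(S_t)\le\lambda_{K'+1}\Big(\sum_{s\le t}y_sy_s^\top\Big)\le\lambda_{K'-h+1}(Y)\le\theta_t .
$$
Now use (3) and a union bound over $t$. $\blacksquare$

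### B.2 Proof of Lemma 5

For $c\ge0$, let $\phi_\rho(c)=\rho-\rho^2/(c+\rho)$. Then $\phi_\rho(0)=0$, $0\le\phi_\rho\le\rho$ and $0\le\partial_\rho\phi_\rho\le1$. Also, $\phi_\rho(c)\ge(1-\xi)c$ when $c\le\xi\rho$.

The Sherman–Morrison formula gives $\phi_{\rho_s}(\bar C_{s+1})=\phi_{\rho_s}(C_s)+H_{s+1}$. The matrices $C_{s+1}$ and $\Delta_{s+1}$ have orthogonal ranges, and $\|\Delta_{s+1}\|\le\theta_{s+1}\le2\theta_s=\xi\rho_s$. Therefore
$$
\begin{aligned}
\phi_{\rho_s}(C_s)+H_{s+1}&=\phi_{\rho_s}(C_{s+1})+\phi_{\rho_s}(\Delta_{s+1})\\
&\succeq\phi_{\rho_{s+1}}(C_{s+1})-(\rho_{s+1}-\rho_s)I+(1-\xi)\Delta_{s+1}.
\end{aligned}
$$
Sum over $s=K,\dots,t-1$, and use $D_K=0$, $\phi_{\rho_K}(C_K)\preceq\rho_KI$ and $\phi_{\rho_t}(C_t)\succeq0$. $\blacksquare$

### B.3 Proof of Proposition 6

**Step 1: comparing the future with the past.** Fix $K\le t<n$, and apply Lemma 11 with $\gamma=t/(nL^3)$. This gives deterministic weights $w_i$, which depend on $t$, and a matrix $M=\sum_iw_ia_ia_i^\top$.

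After conjugation by $(M+\tau I)^{-1/2}$, each $w_ia_ia_i^\top$ has norm at most $\gamma$. Apply Lemma 10(b) with $\zeta=\xi$ to the prefix and to the suffix, and undo the conjugation. Since $\gamma L/\xi=\xi t/n$, we obtain
$$
S_t\succeq\sum_{s\le t}w_{\pi(s)}x_sx_s^\top\succeq\frac tn\big[(1-\xi)M-\xi(M+\tau I)\big]
$$
and
$$
\bar M_t:=\frac1{n-t}\sum_{s>t}w_{\pi(s)}x_sx_s^\top\preceq\frac1n\big[M+\beta_t(M+\tau I)\big],\qquad \beta_t=\frac{\xi n}{n-t}.
$$
The first bound implies $M\preceq(1+4\xi)(n/t)S_t+2\xi\tau I$, and hence $M+\tau I\preceq2\big((n/t)S_t+\tau I\big)$. Substituting into the second and using $\xi\le\beta_t$ gives
$$
\bar M_t\preceq(1+6\beta_t)\frac{S_t}{t}+\frac{4\beta_t\tau}{n}I. \tag{11}
$$

Let $p_t$ be the fraction of the remaining rows whose weight is below one. By Lemma 11 and the scalar case of Lemma 10(b) with $\zeta=1$, we have $p_t\le2L^3d_\tau/t+L/(n-t)$. Summing over $K\le t<n$,
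$$
\sum_t\frac{\beta_t}{t}=\xi\sum_t\Big(\frac1t+\frac1{n-t}\Big)\le1,\qquad \sum_tp_t\le L^4d_\tau+L^2. \tag{12}
$$
If $K\ge L^3\mu_k(A)\,d_\tau$, Lemma 11 lets us take all weights equal to one at every $t\ge K$. In that case $p_t=0$.

**Step 2: one step of the recursion.** Apply the first inequality of (6) to rows of weight one, and the second to all other rows. This gives $\mathbb E_tH_{t+1}\preceq Q_t\bar M_tQ_t+J_t$, where $J_t\succeq0$ and $\operatorname{tr}J_t\le\rho_tp_t$. By (11) and the third inequality of (6),
$$
\|\mathbb E_tH_{t+1}\|_{(j)}\le(1+6\beta_t)\frac{\|D_t\|_{(j)}+j\rho_t}{t}+\frac{4\beta_tj\tau}{n}+\rho_tp_t. \tag{13}
$$

For each $t\le n$, Lemma 10(a) with $\zeta=\xi$ and $\Lambda=\rho_t$ gives
$$
\sum_{s=K}^{t-1}H_{s+1}\preceq(1+\xi)\sum_{s=K}^{t-1}\mathbb E_sH_{s+1}+L^2\rho_tI .
$$
Let $F_t=\sum_{s=K}^{t-1}\|\mathbb E_sH_{s+1}\|_{(j)}$. Combining the last display with Lemma 5 and $\xi\le1/4$ yields
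$$
\|D_t\|_{(j)}+j\rho_t\le(1+3\xi)F_t+2jL^2\rho_t. \tag{14}
$$

We have used five events for each $t$: Lemma 4, the prefix bound, the suffix bound, the bound on $p_t$, and the martingale bound. Their total failure probability is at most $5n^2e^{-L}\le\delta/2$. The rest of the proof is deterministic on their intersection.

**Step 3: solving the recursion.** Write $\bar\rho=\rho_t/t=16LT_k/(nK)$. Insert (14) into (13), and use $(1+6\beta_t)(1+3\xi)\le1+14\beta_t$. This gives
$$
F_{t+1}\le\Big(1+\frac{1+14\beta_t}{t}\Big)F_t+e_t,\qquad e_t=2(1+6\beta_t)jL^2\bar\rho+\frac{4\beta_tj\tau}{n}+\bar\rho\,tp_t .
$$
Dividing by $t+1$,
$$
\frac{F_{t+1}}{t+1}\le\Big(1+\frac{14\beta_t}{t}\Big)\frac{F_t}{t}+\frac{e_t}{t}.
$$
Since $F_K=0$, the first part of (12) implies
$$
\frac{F_n}{n}\le e^{14}\sum_t\frac{e_t}{t}\lesssim jL^3\bar\rho+\frac{j\tau}{n}+\bar\rho\sum_tp_t .
$$
By (14) at $t=n$,
$$
\|D_n\|_{(j)}\lesssim j\tau+\frac{LT_k}{K}\Big(jL^3+\sum_tp_t\Big).
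$$
Both claims follow from the bounds on $\sum_tp_t$ in Step 1. $\blacksquare$

### B.4 Supporting Lemmas

**Lemma 10 (Matrix Chernoff bounds).** *Let $X_1,\dots,X_r$ be random positive semidefinite matrices of order $p$ with $\|X_s\|\le\Lambda$, and let $0<\zeta\le1$. Each inequality below holds with probability at least $1-pe^{-L}$.*

*(a) If the sequence is adapted, then $\sum_sX_s\preceq(1+\zeta)\sum_s\mathbb E_{s-1}X_s+(\Lambda L/\zeta)I$.*

*(b) If it is sampled without replacement from a fixed family with average $\bar X$, then*
$$
(1-\zeta)r\bar X-\frac{\Lambda L}{\zeta}I\preceq\sum_sX_s\preceq(1+\zeta)r\bar X+\frac{\Lambda L}{\zeta}I .
$$

*Proof.* Rescale so that $\Lambda=1$. For real $\vartheta$, we have $e^{\vartheta X_s}\preceq I+(e^\vartheta-1)X_s$, and therefore $\log\mathbb E_{s-1}e^{\vartheta X_s}\preceq(e^\vartheta-1)\mathbb E_{s-1}X_s$.

For a fixed symmetric $Z$ and a random symmetric $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{Z+X}\le\operatorname{tr}\exp(Z+\log\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3). Applying this conditionally at each step shows that
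$$
\mathbb E\operatorname{tr}\exp\Big(\vartheta\sum_sX_s-(e^\vartheta-1)\sum_s\mathbb E_{s-1}X_s\Big)\le p .
$$
For sampling with replacement, the second sum equals $r\bar X$. The expectation of a convex function of $\sum_sX_s$ is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010). The trace exponential is convex, so the bound with $r\bar X$ also holds in case (b).

By Markov's inequality, the matrix in the exponent is $\preceq LI$ with probability at least $1-pe^{-L}$. Take $\vartheta=\pm\zeta$, and use $e^\zeta-1\le\zeta+\zeta^2$ and $1-e^{-\zeta}\ge\zeta-\zeta^2$. $\blacksquare$

**Lemma 11 (Reweighting; after Cohen et al., 2015).** *For all $\gamma,\tau>0$, there are weights $w_i\in(0,1]$ such that $M=\sum_iw_ia_ia_i^\top$ satisfies*
$$
w_i\,a_i^\top(M+\tau I)^{-1}a_i\le\gamma\quad\text{for all }i,\qquad \#\{i:w_i<1\}\le d_\tau/\gamma .
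$$
*If $\gamma\ge\mu_k(A)\,d_\tau/n$, all weights can be taken equal to one.*

*Proof.* Minimize $\log\det\big(\tau I+\sum_ie^{y_i}a_ia_i^\top\big)-\gamma\sum_iy_i$ over $y\in(-\infty,0]^n$. The objective is continuous and coercive, so a minimizer exists. Put $w_i=e^{y_i}$.

The first-order conditions state that $w_ia_i^\top(M+\tau I)^{-1}a_i\le\gamma$, with equality when $w_i<1$. Since $M\preceq S_n$, these quantities sum to
$$
\operatorname{tr}\big(M(M+\tau I)^{-1}\big)\le\operatorname{tr}\big(S_n(S_n+\tau I)^{-1}\big)\le k+T_k/\tau=d_\tau .
$$
This proves the bound on the count. The last claim follows from
$$
a_i^\top(S_n+\tau I)^{-1}a_i\le h_i+\frac{\|(I-P_k)a_i\|^2}{\tau}\le\frac{\mu_k(A)\,d_\tau}{n}.\qquad\blacksquare
$$

## C Proofs for Sections 3.3, 3.4 and 4

### C.1 Proof of Theorem 7

(a) Let $R=K/k$, and choose
$$
m=k,\qquad q=\lceil\log_2(40R)\rceil,\qquad N=\Big\lceil\max\Big\{\sqrt R,\frac{20R}{\mu q}\Big\}\Big\rceil .
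$$
For $R\ge R_0$ and $\mu\ge40$, we have $N\ge\sqrt R\ge52q^2$ and
$$
Nq+1\le\max\{q\sqrt R,R/2\}+q+1\le R .
$$
In particular $N\le R\le2^q/40$, so (5) holds.

The spectrum of $A(k,N,q,K)$ and the inequality $R\le N^2$ give
$$
\frac{kNq}{2}\le T_k\le2k+kNq+\frac{52Kq}{N}\le54\,kNq .
$$
Block rows have leverage $\alpha^2/2=1/(Nq)$, and all other rows have leverage zero. Every residual has squared norm at most $2$. Since $n\le5K$,
$$
\mu_k(A)\le5K\cdot\frac{4}{kNq}=\frac{20R}{Nq}\le\mu .
$$
By Lemma 3, the relative excess error is $\gtrsim1/(Nq^3)$ with probability at least $0.9$. Finally, $N\lesssim\max\{\sqrt R,R/\mu\}$ and $q\lesssim\log R$.

(b) Write $\mu=\mu_k(A)$. By (4), it suffices to bound $\|D_n\|_{(k)}/T_k$. Proposition 6 with $j=k$ and $\tau=T_k\sqrt{L^5/(kK)}$ gives
$$
\frac{\|D_n\|_{(k)}}{T_k}\lesssim\sqrt{\frac{kL^5}{K}}+\frac{kL^5}{K}\le2\sqrt{\frac{kL^5}{K}}.
$$
If $K<2L^3\mu k$, then $\mu kL^4/K\ge1\ge\sqrt{kL^5/K}$, and the proof is complete.

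Otherwise, take $\tau=2L^3\mu T_k/K$. Then $L^3\mu d_\tau=L^3\mu k+K/2\le K$. The second part of Proposition 6 gives $\|D_n\|_{(k)}/T_k\lesssim\mu kL^4/K$. $\blacksquare$

### C.2 Proof of Theorem 8

(a) Choose $m=1$, $q=\lceil\log_2(40K)\rceil$ and $N=\max\{\lceil\sqrt K\rceil,\lfloor k/q\rfloor\}$. Condition (5) holds for $K\ge R_0$, because $k\le K/2$.

We claim that $T_k\lesssim Kq/N$. If $N=\lceil\sqrt K\rceil$, then
$$
T_k\le\|A\|_F^2\le4+Nq+\frac{52Kq}{N}\lesssim\frac{Kq}{N}.
$$
Otherwise, $N(q-1)+2\le Nq\le k$. Only fillers then contribute to $T_k$, so $T_k\le4K\theta=52Kq/N$.

By Lemma 3, with probability at least $0.9$,
$$
\frac{\|D_n\|}{T_k}\gtrsim\frac{N}{Kq^3}\gtrsim\frac{k+\sqrt K}{Kq^4}.
$$

(b) Apply Proposition 6 with $j=1$. The choice $\tau=T_k/\sqrt K$ gives the first bound. If $K\ge2L^3\mu_k(A)\,k$, the choice $\tau=2L^3\mu_k(A)\,T_k/K$ satisfies $L^3\mu_k(A)\,d_\tau\le K$ and gives the second. $\blacksquare$

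### C.3 Proof of Corollary 9

Set $C_t=\bar C_t$ and $\Delta_t=0$ at steps without truncation. The properties in (3) remain valid, and they are the only properties of the truncation used in Appendix B. This proves the upper bounds.

For the lower bounds, append zero rows to the hard matrix until, with probability at least $0.9$, no batch contains two nonzero rows. This leaves $A^\top A$ unchanged, and the relative order of the nonzero rows is still uniform. On that event, mini-batch iSVD performs the same truncations as (1) does on the nonzero rows. A union bound with Lemma 3 completes the proof. $\blacksquare$
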